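# Limits of independence testing under high entropy πps sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak a dependence between two characters with $k$ categories each can be detected from $n$ units drawn with probabilities proportional to a size measure $X$. The population is i.i.d., both $X$ and the design effect $\mathbb E[X]\,\mathbb E[X^{-1}]$ are bounded, the design has high entropy, and $k$ and $n/k$ diverge. For every such law of $X$ we find the minimax $L^1$ separation rate. The result is exact when $n\le k^{2-\alpha}$ for a fixed $\alpha>0$, and holds within a factor $\log k$ otherwise. For i.i.d. data the rate is $(k/n)^{1/2}$. For the least favourable size measures it is, with the same precision, $(k/n)^{1/3}$ if $n\le k^2$ and $k^{2/3}n^{-1/2}$ if $n\ge k^2$, even when the design effect is close to one. A fixed law of $X$ retains the i.i.d. rate for all $k$ if and only if $\mathbb E[X^{-2}]<\infty$. The loss disappears when the mean of $X$ in each cell is known.

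## 1 Introduction

Since Kish [11], it has been customary to describe the effect of unequal weights by an effective sample size, namely $n$ divided by a design effect. For analytic inference on smooth functionals, asymptotic theory supports this view. Conti and Di Iorio [7] obtain a Gaussian limit for the Hájek empirical process under high entropy πps designs, and recover it by resampling; see also [3]. The only negative moment of $X$ in their covariance kernel is the first one. Efficiency bounds for regular parameters are given in [6], [12].

In Section 7.3 of [7] this theory is used to test the marginal independence of two characters $Y$, $Z$, and two limitations appear. First, the test rests on a measure of monotone dependence, so it is not directed at general alternatives. Second, the authors cannot resample under the null hypothesis. A pair $(Y^*,Z^*)$ drawn from the product of the estimated marginals comes with no value of the design variable.

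The present paper determines how far the first limitation can be removed, and shows that the answer is governed by the second. Consider tests against all alternatives in a $k\times k$ table. With i.i.d. data, the smallest detectable dependence has order $(k/n)^{1/2}$ (cf. [1], [9], [13]). Under the assumptions of Section 2, the same is true for a πps sample if $\mathbb E[X\mid Y,Z]$ is known. If it is unknown, every test may lose a power of $k$, although the design effect is bounded. We describe the loss for each law of $X$, up to a factor that is at most $\log k$ and is bounded when $n\le k^{2-\alpha}$.

Earlier work on such tests mainly concerns their validity. Rao and Scott [14] correct chi-squared tests for tables of fixed size. Tenzer, Mandel and Zuk [15] construct permutation and bootstrap tests from a selection function that is known or estimated. Thams et al. [16] transfer an arbitrary test to weighted data through a resample of size $o(\sqrt n)$, when the weights have finite variance. We know of no earlier minimax rate for this problem with unbounded weights.

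The closest work in technique is that of Canonne, Jain, Kamath and Li [4], on testing whether an i.i.d. law lies in an $L^1$ ball. From them we borrow the idea of dividing each term of a quadratic statistic by a discrepancy estimated on an independent subsample. As in [4], our lower bound uses moment matching in the manner of Wu and Yang [17], [18]. The new ingredients are a construction that conceals probability mass among units of small size, and a normalizer that controls unbounded weights.

Section 2 lists the assumptions and Section 3 states the main results. Section 4 describes a test attaining the upper bound. Section 5 treats some particular size measures, and continuous characters. Proofs are collected in the Appendix.

## 2 Assumptions and basics

Let $D_1,\dots,D_N$ be the sample membership indicators in a population of size $N$. Their law $P$ is the sampling design, and its inclusion probabilities are $\pi_i$ and $\pi_{ij}$.

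The rejective design $R$ gives each sample of size $n$ a probability proportional to $\prod_i w_i^{D_i}$. The $w_i>0$ can be chosen to produce any $\pi_i\in(0,1)$ summing to $n$, and under $R$ one has $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$ (cf. [5], [10]).

All limits refer to $N\to\infty$. The constants $b$, $\Delta$, $f$ below are fixed, while $n$, $k$, $Q$, $G$ may depend on $N$.

- **H1.** The triples $(Y_i,Z_i,X_i)$, $i=1,\dots,N$, are i.i.d. with law $Q$.
- **H2.** $Y$ and $Z$ take values in $\{1,\dots,k\}$, with $k\to\infty$ and $n/k\to\infty$.
- **H3.** The law $G$ of $X$ satisfies $0<X\le b$, $\mathbb E[X]=1$ and $\mathbb E[X^{-1}]\le\Delta$.
- **H4.** $n/N\to f$, with $0\le f<1/b$.
- **H5.** The design has fixed size $n$ and depends on the population only through the frame $X_1,\dots,X_N$. It has $\pi_i=nX_i/\sum_jX_j$ whenever all these numbers are smaller than one.
- **H6.** The Hellinger distance between $P$ and the rejective design with the same $\pi_i$ tends to zero in probability.

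By H3 and H4, the event in H5 has probability tending to one. Assumption H6 is the high entropy condition of [7]. The quantity $\mathbb E[X]\,\mathbb E[X^{-1}]$ is Kish's design effect, which is the constant $fA$ in Corollary 1 of [7].

Write $p_c$ for the probability of the cell $c=(y,z)$, and $p^Y$, $p^Z$ for the marginals. Dependence is measured by
$$\operatorname{dep}(Q)=\|p-p^Y\otimes p^Z\|_1 .$$
A test $\varphi$ may use the sampled values of $(Y,Z)$, the labels, the whole frame, $P$, $G$, and extra randomization. For $0<\epsilon\le1$, the minimax risk is
$$\mathcal R_N(\epsilon)=\inf_\varphi\Big\{\sup_{\operatorname{dep}(Q)=0}\mathbb E_Q[\varphi]+\sup_{\operatorname{dep}(Q)\ge\epsilon}\mathbb E_Q[1-\varphi]\Big\},$$
where $Q$ ranges over the laws whose $X$-marginal is $G$. We call $r$ the *separation rate* if $\mathcal R_N(\epsilon)\to0$ when $\epsilon/r\to\infty$, and $\mathcal R_N(\epsilon)\to1$ when $\epsilon/r\to0$.

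## 3 Testing for marginal independence: asymptotic results

The size measure enters the answer through the function
$$\Gamma(x)=\mathbb E\big[\min(1,x^2/X^2)\big],\qquad x>0 .$$
Put
$$r_0=\sqrt{k/n},\qquad \rho=\min(1,k/\sqrt n),\qquad \ell=\frac{\log k}{\log(e+k^2/n)},$$
and let $r_G$ be the unique positive solution of
$$r_G^2=\rho\,\Gamma\Big(\frac{k}{n\,r_G}\Big).\tag{1}$$

**Proposition 1.** *Under H1–H6 the following statements hold.*

*Claim 1 (Lower bound). If $\epsilon=o(\max(r_0,r_G/\ell))$, then $\mathcal R_N(\epsilon)\to1$.*

*Claim 2 (Upper bound). If $\epsilon/\max(r_0,r_G)\to\infty$, then $\mathcal R_N(\epsilon)\to0$.*

*Claim 3 (Known selection). If the test is also given the numbers $\bar x_c=\mathbb E[X\mid (Y,Z)=c]$, then the separation rate is $r_0$.*

When $n\le k^{2-\alpha}$ for a fixed $\alpha>0$, we have $\ell\le1/\alpha$, so the separation rate is exactly $\max(r_0,r_G)$. In general Claims 1 and 2 leave a factor of order at most $\ell\le\log k$, which we do not remove.

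The first consequence is that the moment condition sufficient for smooth functionals is not the right one here.

**Corollary 1.** *Assume H1–H6, with $G$ not depending on $N$. If $\mathbb E[X^{-2}]<\infty$, the separation rate is $r_0$. If $\mathbb E[X^{-2}]=\infty$ and $n\le k^{2-\alpha}$ for a fixed $\alpha>0$, the separation rate is $r_G$, and $r_G/r_0\to\infty$.*

The second consequence identifies the worst case allowed by a bounded design effect. Define
$$r_*=(\rho k/n)^{1/3}=\begin{cases}(k/n)^{1/3}&\text{if } n\le k^2,\\ k^{2/3}n^{-1/2}&\text{if } n\ge k^2 .\end{cases}$$

**Corollary 2.** *Under H1–H6, $\mathcal R_N(\epsilon)\to0$ whenever $\epsilon/r_*\to\infty$. Conversely, for every $\Delta>1$ and $b>1$ there are two-point laws $G$, depending on $N$ and satisfying H3, for which $\mathcal R_N(\epsilon)\to1$ whenever $\epsilon=o(r_*/\ell)$.*

Thus Kish's effective sample size may exceed $0.99\,n$ while the survey is worth only $k/r_*^2$ independent observations, up to a factor of order $\ell^2$. This number is $k^{1/3}n^{2/3}$ if $n\le k^2$, and $nk^{-1/3}$ if $n\ge k^2$.

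For these laws, changing the design while keeping its inclusion probabilities does not help. We write $G(x)=\Pr(X\le x)$.

**Proposition 2.** *Assume H1–H5, and suppose that $G(Ck/(nr_G))\ge r_G^2/(C\rho)$ for some constant $C$. Then Claim 1 holds without H6. This applies to the laws in Corollary 2.*

**Remark 1.** The idea of the lower bound is as follows. Under the null hypothesis the table is uniform, but in a few cells part of the mass belongs to units of very small size. These units are seldom sampled, so those cells look deficient. Under the alternative, the pattern of deficits is adjusted to mask a small perturbation of many other cells. The adjustment makes the cells containing at most one sampled small unit practically uninformative.

**Remark 2.** To attach a design value to a resampled pair $(Y^*,Z^*)$, one would use the law of $X$ given $(Y,Z)$. By Claim 3, its mean alone restores the i.i.d. rate. By Claim 1, when $r_G/(\ell r_0)\to\infty$, no imputation or resampling scheme can replace this knowledge uniformly in $Q$. This does not conflict with [7], where a fixed smooth functional is tested.

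## 4 Testing procedure: theoretical properties

The test has two tuning constants, $\epsilon$ and $\gamma$. Apart from these, it uses only $(Y_i,Z_i,\pi_i)$ for the sampled units. Set
$$\tau=\gamma\epsilon/k,\qquad h=\gamma\epsilon^2/\rho .$$
Retain each sampled unit independently with probability $\gamma$. Assign each retained unit to one of the groups $0,1,2,3$, uniformly at random.

**Phase 1.**

1. From group 0 compute the Hájek estimates $\hat p^Y$, $\hat p^Z$ of the marginals. If this group is empty, accept.
2. For $c=(y,z)$ put $u_c=\hat p^Y_y\hat p^Z_z$ and $s_c=\rho(\hat p^Y_y+1/k)(\hat p^Z_z+1/k)$.
3. Give each unit of the other groups the weight $t_i=\pi_i^{-1}/\sum_{j\in\text{group }0}\pi_j^{-1}$.
4. With sums over the units of group 1 in cell $c$, put
$$S_c=s_c+\Big|\sum t_i-u_c\Big|+\Big(\sum t_i^2\Big)^{1/2}.$$

**Phase 2.** For $j=2,3$, let $T_c^{(j)}$ be the total weight of the units of group $j$ in cell $c$ that have $t_i\le\max(\tau,S_c)$. Reject independence if
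$$U=\sum_c\frac{(T^{(2)}_c-u_c)(T^{(3)}_c-u_c)}{S_c}>h .$$

**Proposition 3.** *Assume H1–H6. Let $\gamma\to0$, $\epsilon\le\rho$ and $\max(r_0,r_G)\le\gamma^4\epsilon$. Then both error probabilities of the test tend to zero, uniformly over $\operatorname{dep}(Q)=0$ and over $\operatorname{dep}(Q)\ge\epsilon$.*

The thinning and splitting serve the proof of the rate. We make no claim about performance in small samples.

## 5 Applications

### 5.1 Size measures with a power tail

Let $G$ be fixed, with $G(x)\asymp x^a$ as $x\downarrow0$, as for a rescaled beta law. Assumption H3 requires $a>1$. From (1) and the identity $\Gamma(x)=2x^2\int_x^\infty G(y)y^{-3}dy$ we obtain three cases.

- If $1<a<2$, then $r_G\asymp\{\rho(k/n)^a\}^{1/(a+2)}$, and Proposition 2 applies.
- If $a=2$ and $n\le k^{2-\alpha}$, the separation rate is $r_0\{\log(n/k)\}^{1/4}$.
- If $a>2$, the separation rate is $r_0$.

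### 5.2 Continuous characters

The characters in [7] are continuous. To cover this case, replace H2 by the requirements that $n\to\infty$ and that $(Y,Z)$ has a density $p$ on $[0,1]^2$ with
$$\int|p(w+v)-p(w)|\,dw\le M|v|^\beta\quad\text{for all }v .$$
Here $M>0$ and $0<\beta\le1$ are fixed, and the integral is over the $w$ for which both points lie in the square. Define $\operatorname{dep}(Q)$ and $\mathcal R_N$ as before, within this class.

**Corollary 3.** *In this setting assume H1 and H3–H6, and put*
$$r=\begin{cases}n^{-\beta/(3\beta+1)}&\text{if }\beta<1/3,\\ n^{-3\beta/(6\beta+4)}&\text{if }\beta\ge1/3.\end{cases}$$
*Then $\mathcal R_N(\epsilon)\to0$ if $\epsilon/r\to\infty$. For every $\Delta>1$ and $b>1$ there are laws $G$ satisfying H3 for which $\mathcal R_N(\epsilon)\to1$ if $\beta<1/3$ and $\epsilon=o(r)$, or if $\beta\ge1/3$ and $\epsilon=o(r/\log n)$. For a fixed $G$ with $\mathbb E[X^{-2}]<\infty$, the separation rate is $n^{-\beta/(2\beta+1)}$.*

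## 6 Appendix

Throughout, $K=k^2$, $N$ is large, and $\mathbb I_z$ is the unit mass at $z$. The function $\Gamma$ is continuous and nondecreasing. It satisfies $G(x)\le\Gamma(x)\le\Delta x$, and $\Gamma(ax)\le a^2\Gamma(x)$ for $a\ge1$. Hence (1) gives
$$r_G^3\le\Delta\rho k/n .\tag{2}$$
Moreover $(r_0/\rho)^2=\max(k/n,1/k)$ and $(r_G/\rho)^3\le\Delta(r_0/\rho)^2$. Since $1/2\le\ell\le\log k$, and $\ell\le2$ when $n\le k^{3/2}$, it follows that
$$r_0/\rho\to0,\qquad \ell r_G/\rho\to0 .\tag{3}$$

The first lemma is a standard identity (cf. [18]).

**Lemma 1.** *Let $\mathrm{Poi}_y$ be the Poisson law with mean $y$. For $a>0$ and a finite signed measure $\sigma$ with bounded support in $[0,\infty)$,*
$$\sum_{i\ge0}\frac{\big(\int\mathrm{Poi}_y(i)\,\sigma(dy)\big)^2}{\mathrm{Poi}_a(i)}=\sum_{m\ge0}\frac{\big(\int(y-a)^m\sigma(dy)\big)^2}{m!\,a^m}.$$

**Proof.** We have $\sum_i\mathrm{Poi}_y(i)\mathrm{Poi}_{y'}(i)/\mathrm{Poi}_a(i)=\exp\{(y-a)(y'-a)/a\}$. Expand the exponential and integrate. ∎

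**Lemma 2.** *Let $L\ge1$ be an integer and $0<\delta\le\eta/(2L^2)$. There is a signed measure $\mu\neq0$ on $[\eta/(2L^2),\eta]$, with total variation $\|\mu\|\le4e^4\delta^2L^2/\eta$, such that*
$$\vartheta=\tfrac14(\mathbb I_\delta+\mathbb I_{-\delta})-\tfrac12\mathbb I_0-\int(\mathbb I_z-\mathbb I_0)\frac{\mu(dz)}{2z}$$
*integrates every polynomial of degree at most $L+1$ to zero.*

**Proof.** Put $z_0=\eta/(2L^2)$. Let $q$ be a polynomial of degree at most $L$ with $|q|\le1$ on $[z_0,\eta]$. Markov's inequality for polynomials, applied repeatedly, gives $|q^{(m)}(z_0)|\le(4L^2/\eta)^m$. Taylor's formula then gives $|q'|\le4e^4L^2/\eta$ on $[-z_0,z_0]$.

The functional $q\mapsto\frac\delta2\{q(\delta)-q(-\delta)\}$ is therefore nonzero with norm at most $4e^4\delta^2L^2/\eta$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\mu$ on $[z_0,\eta]$ with the same norm. For a polynomial $F$ of degree at most $L+1$, the choice $q(z)=(F(z)-F(0))/z$ gives $\int F\,d\vartheta=0$. ∎

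**Proof of Proposition 1, Claim 1.**

*Step 1: the case $\epsilon=o(r_0)$.* We use the perturbation of [13]. Take $X$ independent of $(Y,Z)$. Under any design the observed pairs are then i.i.d. and independent of the frame and labels.

Start from the uniform table and choose $\lfloor k/2\rfloor^2$ disjoint $2\times2$ blocks. To block $j$ add a checkerboard with entries $\pm2\epsilon/K$, multiplied by an independent random sign $\sigma_j$. The marginals remain uniform and $\operatorname{dep}(Q)\ge\epsilon$. With $\sigma'$ an independent copy of $\sigma$, the chi-squared divergence of this mixture from uniform sampling is
$$\mathbb E\Big(1+\frac{16\epsilon^2}{K}\sum_j\sigma_j\sigma_j'\Big)^n-1\le\exp(32n^2\epsilon^4/K)-1\to0 .$$
Hence $\mathcal R_N(\epsilon)\to1$.

By passing to subsequences, we may now assume $r_G/(\ell r_0)\to\infty$. Since $\mathcal R_N$ is nonincreasing, we may also increase $\epsilon$ so that $\epsilon/r_0\to\infty$ while still $\epsilon\ell/r_G\to0$.

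*Step 2: size classes.* Set
$$\delta=3\epsilon,\quad L=\lceil6\ell\rceil,\quad\eta=\frac\rho8,\quad H=\frac{\delta^2L^2}{\rho},\quad x=\frac{k}{n\delta L},\quad x_0=\frac{k}{nH}.$$
By (3), $\delta L^2/\rho\to0$. So Lemma 2 applies, with $\|\mu\|=O(H)=o(\delta)$ and $\|\vartheta\|\le2$. Since $\delta L=o(r_G)$, we have $\Gamma(x)\ge r_G^2/\rho$, and so $\Gamma(x)/H\to\infty$. Also
$$x_0=o(\rho/L^2),\qquad x_0/x=\rho/(\delta L)\to\infty,\qquad x_0/x\le\sqrt k .$$

Let $I_0=(0,x]$ and $I_j=(2^{j-1}x,2^jx]$ for $j\ge1$, and put $g_j=\Pr(X\in I_j)$. Define
$$\mathcal J=\{j:\ 2^jx\le x_0,\ g_j\ge\rho/k\},$$
so that $|\mathcal J|=O(\log k)$. On $I_j$ we have $\min(1,x^2/X^2)\le4^{1-j}$.

The classes with $g_j<\rho/k$ contribute $O(\rho/k)=o(H)$ to $\Gamma(x)$, because $\rho^2/k\le r_0^2=o(\delta^2)$. Those with $2^jx>x_0$ contribute at most $2\Delta x^2/x_0=2\Delta Hr_0^2/(\delta L)^2=o(H)$. From now on $j$ ranges over $\mathcal J$. We have obtained
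$$\Gamma':=\sum_j4^{-j}g_j\ \text{ satisfies }\ \Gamma'/H\to\infty,\qquad g:=\sum_jg_j\le\Delta x_0=o(\rho/L^2).\tag{4}$$

*Step 3: two priors.* Define
$$\kappa_j=\frac{4^{-j}\|\mu\|}{\Gamma'},\qquad\kappa_j(z)=\kappa_j\frac{d\mu}{d|\mu|}(z),\qquad\nu_j(dz)=\frac{g_j\,|\mu|(dz)}{2z\|\mu\|}.$$
By (4), $\max_j\kappa_j\to0$ and $\sum_j\|\nu_j\|\le gL^2/\eta\to0$. Furthermore,
$$\int z\,\nu_j(dz)=\frac{g_j}2,\qquad\sum_j\kappa_j(z)\,\nu_j(dz)=\frac{\mu(dz)}{2z}.\tag{5}$$

We specify two laws for a vector $(A,(B_j)_j)$. Coordinates that are not mentioned equal zero, and all remaining probability goes to the zero vector.

- *Prior 0.* Type $(j,z)$ has probability $\nu_j(dz)$ and gives $A=B_j=z$.
- *Prior 1.* Type $(j,z)$ has probability $(1-\kappa_j(z))\nu_j(dz)$ and gives $A=z$, $B_j=z/(1-\kappa_j(z))$. In addition, $A=\delta$ and $A=-\delta$ each have probability $1/4$.

By (5), under both priors,
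$$\mathbb E[B_j]=g_j/2,\quad\mathbb E[A]=g/2,\quad\mathbb E[B_j^2]\le\eta g_j,\quad\mathbb E[A^2]\le\delta^2+\eta g .\tag{6}$$

Draw independent copies $(A_c,(B_{jc})_j)$ for the $K$ cells, and let bars denote averages over cells. Define $Q$ by taking $X\sim G$ and giving cell $c$ the conditional probability
$$\frac{g_j+B_{jc}-\bar B_j}{Kg_j}\quad\text{if }X\in I_j,\ j\in\mathcal J,\qquad\qquad\frac{1-g-A_c+\bar A}{K(1-g)}\quad\text{otherwise.}$$
These are probability vectors provided $\bar B_j\le g_j$ for all $j$. By Chebyshev's inequality, this fails with probability at most $\sum_j4\eta/(Kg_j)=O(k^{-1}\log k)$.

The table of $Q$ is $p_c=(1+\Theta_c-\bar\Theta)/K$, where $\Theta=\sum_jB_j-A$. Under prior 0 we have $\Theta=0$, so $Y$ and $Z$ are exactly independent. Under prior 1,
$$\mathbb E[\Theta]=0,\qquad\mathbb E|\Theta|=\frac{\delta+\|\mu\|}2,\qquad\mathbb E[\Theta^2]\le\delta^2+\eta\|\mu\|=O(\delta^2L^2).$$
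Hence $p$ is at $L^1$ distance $\delta/2+o_P(\delta)$ from the uniform table, while each marginal is within $O_P(\delta L/\sqrt k)=o_P(\delta)$ of uniform. Therefore $\operatorname{dep}(Q)=3\epsilon/2+o_P(\epsilon)$.

Removing prior events of vanishing probability changes the mixtures by $o(1)$. It remains to show that the two mixture laws of the data are at total variation distance $o(1)$.

*Step 4: removing the design.* Put $\lambda=2n/K$, $\lambda_j=6n2^jx/K$ and $m_j=n2^jxg_j$. Then
$$\lambda\rho^2\le2,\qquad\eta\sum_j\lambda_j\le6\lambda\eta x_0\to0,\qquad\sum_j\frac1{m_j}\le\frac{2\delta L}\rho\to0 .\tag{7}$$
Note that $Ng_j\ge m_j$. By Chebyshev's inequality, with probability tending to one, $\sum_iX_i\ge N/2$ and each $I_j$ contains at most $2Ng_j$ population units.

Given such a frame, the number $n_j$ of sampled units in $I_j$ has mean at most $4m_j$. Under $R$ its variance is at most its mean. By (7) and H6, with probability tending to one, $n_j\le5m_j$ for every $j$.

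Now consider independent Poisson counts $M_c$ and $M_{jc}$ with respective means
$$\lambda(1-g-A_c+\bar A),\qquad\lambda_j(g_j+B_{jc}-\bar B_j).\tag{8}$$
Their totals over $c$ have means $2n(1-g)$ and $6m_j$, whatever $Q$ is. With probability tending to one, these totals simultaneously exceed $n$ and $5m_j$. Given the totals, the counts listed in random order are i.i.d. samples from the conditional laws defining $Q$.

We can thus simulate the frame and the design, and fill in the sampled $(Y,Z)$ from these lists. This reproduces the survey up to $o(1)$ in total variation, uniformly in $Q$ and without knowing $Q$. So it suffices to compare the two mixtures of the counts (8).

In (8), replace $\bar A$ and $\bar B_j$ by their expectations. The squared Hellinger distance between $\mathrm{Poi}_a$ and $\mathrm{Poi}_{a'}$ is at most $(a-a')^2/a'$. By (6) and (7), the total expected cost of this replacement is
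$$O\Big(\lambda(\delta^2+\eta g)+\eta\sum_j\lambda_j\Big)=o(1).$$
The cells are now i.i.d. Each $M_{jc}$ contains an independent Poisson summand of mean $\lambda_jg_j/2$ under both priors. Deleting that summand cannot decrease the distance between the mixtures.

We are left with $K$ independent copies of a vector $(M,(J_j)_j)$. Given $(A,(B_j)_j)$, its coordinates are independent Poisson variables with means $\lambda(a_0-A)$ and $\lambda_jB_j$, where $a_0=1-g/2$. Call its two laws $F_0$ and $F_1$.

*Step 5: one cell.* Define an intermediate law $\widetilde F$ by modifying $F_0$ as follows. Given type $(j,z)$, put $y=\lambda_jz$ and $\kappa=\kappa_j(z)$, and replace the law $\mathrm{Poi}_y$ of $J_j$ by
$$(1-\kappa)\mathrm{Poi}_{y/(1-\kappa)}+\kappa\,\mathbb I_0 .$$
By (7), $y\le1$. The mass at zero is at least $1-y$, so this is a probability law even when $\kappa<0$.

Its signed mixing measure has mean $y$, and its $m$th moment about $y$ is at most $2|\kappa|y^m$ in absolute value for $m\ge2$. By Lemma 1, its chi-squared divergence from $\mathrm{Poi}_y$ is at most $4\kappa^2(e^y-1-y)\le4\kappa^2y^2$. Revealing the type cannot decrease the divergence, and $n^2x^2=K/(\rho H)$. Hence
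$$K\chi^2(\widetilde F,F_0)\le2K\eta\sum_jg_j\kappa_j^2\lambda_j^2=\frac{9\|\mu\|^2}{H\Gamma'}=O(H/\Gamma')\to0 .\tag{9}$$

On the other hand, (5) shows that $F_1-\widetilde F$ vanishes unless all $J_j$ are zero. On that set it equals $\int\mathrm{Poi}_{\lambda(a_0-z)}\,\vartheta(dz)$. We have
$$\lambda\eta^2/a_0\le\min(n/K,1)/16\le(e+K/n)^{-1}=k^{-1/\ell}.$$
The Cauchy–Schwarz inequality and Lemmas 1 and 2 therefore give
$$\|F_1-\widetilde F\|_1^2\le4\sum_{m>L}\frac{k^{-m/\ell}}{m!}\le4e\,k^{-6}.\tag{10}$$

By (9), the distance between $F_0^{\otimes K}$ and $\widetilde F^{\otimes K}$ tends to zero. By (10), the distance between $\widetilde F^{\otimes K}$ and $F_1^{\otimes K}$ is $O(1/k)$. ∎

**Proof of Proposition 2.** Step 1 does not use H6. In Step 2 the hypothesis gives $g_0/H\to\infty$, so (4) holds with $\mathcal J=\{0\}$.

Assumption H6 was used only to bound $n_0$. Without it, Markov's inequality gives $n_0\le5a_Nm_0$ with probability tending to one, for any $a_N\to\infty$. Replace $\lambda_0$ by $a_N\lambda_0$. The error terms involving $\lambda_0$ in (7) and (9) still vanish if $a_N$ grows slowly enough. The last assertion is checked in the proof of Corollary 2. ∎

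**Lemma 3.** *Assume H1–H6, and retain each sampled unit independently with probability $\gamma\to0$. Let $\Xi$ be the point process of the retained triples, and let $\Xi^\circ$ be a Poisson process with intensity $\gamma n\,x\,Q(dy,dz,dx)$. For any sequence of laws $Q$ and of functions $0\le\varphi\le1$, if $\mathbb E[\varphi(\Xi^\circ)]\to0$ then $\mathbb E[\varphi(\Xi)]\to0$.*

**Proof.** By H6 we may take $P=R$. By H3 and H4 we may restrict to frames with $\bar X=N^{-1}\sum_iX_i\ge1/2$ and $\max_i\pi_i\le\bar\pi$, for a constant $\bar\pi<1$.

We first compare $w_i$ with $\pi_i$; a finer expansion is in [10]. Put $c_{ij}=\pi_i\pi_j-\pi_{ij}\ge0$, so that $\sum_{j\ne i}c_{ij}=\pi_i(1-\pi_i)$. Sum the identity
$$w_i\Pr(D_i=0,D_j=1)=w_j\Pr(D_i=1,D_j=0)$$
over $j\neq i$ to obtain
$$nw_i(1-\pi_i)=\pi_i\sum_{j\ne i}w_j(1-\pi_j)+\sum_{j\ne i}w_jc_{ij}.$$
Scale $w$ so that $\sum_jw_j(1-\pi_j)=n$. Then $|w_i(1-\pi_i)/\pi_i-1|\le\max_jw_j/n$. Applied to the largest $w_i$, this gives $\max_jw_j=O(1)$. Hence, uniformly in $i$,
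$$q_i:=w_i/(1+w_i)=\pi_i(1+O(1/n)).$$
Multiplying all $w_i$ by a further factor $1+O(1/n)$, we may arrange that $\sum_iq_i=n$.

Now $R$ is Poisson sampling with parameters $q_i$, conditioned on size $n$. We use two facts about sums of independent Bernoulli variables. An integer mean is a mode [8]. Every atom is at most a constant divided by the standard deviation, as follows by Fourier inversion.

By the first fact and Chebyshev's inequality, the conditioning event has probability at least a constant times $n^{-1/2}$. Suppose we are given a retained set of at most $n/2$ units. Under Poisson sampling the other indicators are then independent, with parameters $(1-\gamma)q_i/(1-\gamma q_i)$, and their sum has variance of order $n$. By the second fact, the conditional probability of size $n$ is $O(n^{-1/2})$.

On such retained sets, the law under $R$ therefore has bounded density with respect to the law under Poisson sampling. Larger retained sets have $R$-probability at most $2\gamma$.

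Under Poisson sampling, units are retained independently with probabilities $\gamma q_i$. Changing these to $\gamma nX_i/N$ costs a squared Hellinger distance
$$O\big(\gamma n\{(\bar X-1)^2+n^{-2}\}\big)=O_P(\gamma).$$
After this change, $\Xi$ consists of a binomial $(N,\gamma n/N)$ number of independent draws from $x\,Q$. That binomial law is within $\gamma n/N$ of $\mathrm{Poi}_{\gamma n}$ in total variation [2]. ∎

**Lemma 4.** *Let $(t_i)$ be a Poisson process on $(0,\infty)$ with finite intensity $\nu$ and $\int t\,d\nu<\infty$. For $u\ge0$ and $s>0$ put*
$$\theta=\int t\,d\nu-u,\quad S=s+\Big|\sum t_i-u\Big|+\Big(\sum t_i^2\Big)^{1/2},\quad\Psi(x)=\int\min\Big(\frac tx,\frac{t^2}{x^2}\Big)d\nu .$$
*Then $\xi=(\Psi(S)-\theta/S)_+$ satisfies $\mathbb E[\xi]\le5/2$.*

**Proof.** Let $\phi(y)=y-\min(y,y^2)$, $\psi(x)=\Psi(x)-\theta/x$, and
$$E_x=e^{-u/x}\prod_i(1+\phi(t_i/x)).$$
The generating functional of the Poisson process gives $\mathbb E[E_x]=e^{-\psi(x)}$.

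On $\{S\le x\}$ all $t_i$ are at most $x$. Since $\log(1+\phi(y))\ge y-\frac32y^2$ on $[0,1]$, on this event
$$\log E_x\ge\frac{\sum t_i-u}x-\frac{3\sum t_i^2}{2x^2}\ge-\frac32 .$$
Thus $\Pr(S\le x)\le e^{3/2-\psi(x)}$.

The function $x\psi(x)$ is nonincreasing. So $\psi_+$ is continuous, nonincreasing, and tends to zero at infinity. For $y>0$, the event $\{\xi\ge y\}$ is therefore empty or of the form $\{S\le x\}$ with $\psi(x)=y$. Hence $\Pr(\xi\ge y)\le\min(1,e^{3/2-y})$, and integration completes the proof. ∎

**Proof of Proposition 3 and of Proposition 1, Claim 2.** Take any sequence of null laws, or of alternative laws. The test depends on the $\pi_i$ only through their ratios, which are those of the $X_i$. By Lemma 3, we may treat the four groups as independent Poisson processes of intensity $n'x\,Q$, where $n'=\gamma n/4$. Note that $k/n'\le4\gamma^7\epsilon^2$.

*Step 1: the marginals.* Put $\zeta=n'/\sum_{\text{group }0}X_i^{-1}$, so that $t_i=\zeta/(n'X_i)$. The quantities $1/\zeta$, $\hat p^Y/\zeta$ and $\hat p^Z/\zeta$ are unbiased for $1$, $p^Y$ and $p^Z$, each with total variance at most $\Delta/n'$. Therefore $\zeta-1$ and the Euclidean norms of $d=\zeta p^Y-\hat p^Y$ and $d'=p^Z-\hat p^Z$ are all $O_P(n'^{-1/2})$.

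Write
$$\theta^\circ=\zeta p^Y\otimes p^Z-u=d\otimes\hat p^Z+\hat p^Y\otimes d'+d\otimes d'.$$
Then
$$\rho\sum_c\frac{(\theta_c^\circ)^2}{s_c}\le3\big(k\|d\|_2^2+k\|d'\|_2^2+k^2\|d\|_2^2\|d'\|_2^2\big)=O_P(\gamma^7\epsilon^2).\tag{11}$$
Since $\sum_cs_c=4\rho$, this also gives $\|\theta^\circ\|_1=o_P(\epsilon)$.

Put $\theta=\zeta p-u$. Under the null hypothesis $\theta=\theta^\circ$. Under the alternative, $\|\theta\|_1\ge\epsilon-o_P(\epsilon)$.

*Step 2: three small quantities.* Given group 0, let $\nu_c$ be the intensity of the weights of one group in cell $c$. Define
$$\sigma_c^2=\int t^2d\nu_c,\qquad V=\sum_c\sigma_c^2,\qquad\omega_c=\int t\min(1,t^2/\tau^2)\,d\nu_c .$$
We have $V\le\zeta^2\Delta/n'$ and $h^2\ge\gamma^{-14}/n$. Also $s_c\ge\rho/K$, and
$$\sum_c\omega_c=\zeta\,\Gamma\Big(\frac{4\zeta k}{\gamma^2n\epsilon}\Big)=O_P(\gamma^{-4}r_G^2/\rho)=O_P(\gamma^3h).$$
Consequently,
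$$V=o_P(h^2),\qquad\sum_c\omega_c=o_P(h),\qquad\tau^2/S_c\le\gamma h .\tag{12}$$

*Step 3: the variance.* Condition on groups 0 and 1, and put
$$a_c=\int_{t>\max(\tau,S_c)}t\,d\nu_c\le\omega_c .$$
Then $T_c^{(j)}-u_c$ has mean $m_c=\theta_c-a_c$ and variance $v_c=v_c'+v_c''$, where
$$v_c'=\int_{t\le S_c}t^2d\nu_c,\qquad v_c''=\int_{S_c<t\le\tau}t^2d\nu_c .$$
The conditional mean of $U$ is $\Lambda=\sum_cm_c^2/S_c$. With $B^2=\sum_cv_c^2/S_c^2$, its conditional variance is
$$\sum_c\frac{v_c^2+2v_cm_c^2}{S_c^2}\le B^2+2B\Lambda .\tag{13}$$

Let $\Psi_c$ and $\xi_c$ be given by Lemma 4 for cell $c$. Dropping the index $c$, we have
$$0\le W:=\frac{v'}{S^2}+\frac1S\int_{S<t\le\tau}t\,d\nu=\Psi(S)-\frac aS\le\xi+\frac mS .\tag{14}$$
So each cell satisfies $W\le2\xi$ or $W\le2m/S$.

If $W\le2\xi$, then $v'^2/S^2\le2\xi\sigma^2$. By the Cauchy–Schwarz inequality,
$$\frac{v''^2}{S^2}\le\frac1{S^2}\int_{S<t\le\tau}t\,d\nu\int_{t\le\tau}t^3d\nu\le2\xi\omega\frac{\tau^2}S .$$

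If $W\le2m/S$, then $v'/S\le\min(2m,\sigma^2/S)$ and $v''\le2\tau m$. Hence
$$\frac{v'^2}{S^2}\le\Big(4\sigma^2\frac{m^2}S\Big)^{2/3},\qquad\frac{v''^2}{S^2}\le4\frac{\tau^2}S\frac{m^2}S .$$

Summing over cells, and using Hölder's inequality and (12), we get
$$\tfrac12B^2\le2\sum_c\xi_c\sigma_c^2+2\gamma h\sum_c\xi_c\omega_c+(4V\Lambda)^{2/3}+4\gamma h\Lambda .$$
The numbers $\sigma_c^2$ and $\omega_c$ depend only on group 0. Lemma 4, Markov's inequality and (12) therefore give $\sum_c\xi_c\sigma_c^2=o_P(h^2)$ and $\sum_c\xi_c\omega_c=o_P(h)$. Thus $B=o_P(h+\Lambda)$, and by (13),
$$U=\Lambda+o_P(h+\Lambda).\tag{15}$$

*Step 4: the null hypothesis.* If $a\le|\theta|$, then $m^2\le4\theta^2$. Otherwise $m<0$ and $|m|\le2a$, while (14) gives $|m|\le\xi S$. Therefore, by (11),
$$\Lambda\le4\sum_c\theta_c^2/s_c+2\sum_c\xi_c\omega_c=o_P(h).$$
By (15), the test accepts with probability tending to one.

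*Step 5: the alternative.* Since $h\le\epsilon$, we have $\sum_ca_c=o_P(\epsilon)$. With probability tending to one, it follows that $\|m\|_1\ge\|\theta\|_1/2\ge\epsilon/4$.

Given group 0, the mean of $S_c$ is at most $s_c+|\theta_c|+\min(2\sigma_c,3\zeta p_c)$. Since $\sum_c\sigma_c\le k\sqrt V$, we obtain
$$\sum_cS_c=O_P(\rho/\sqrt\gamma+\|\theta\|_1).$$
The Cauchy–Schwarz inequality gives $\Lambda\ge\|m\|_1^2/\sum_cS_c$. As $\epsilon\le\rho$, this yields $h/\Lambda=O_P(\sqrt\gamma)$. By (15), the test rejects with probability tending to one. This proves Proposition 3.

For Claim 2, relation (3) allows us to replace $\epsilon$ by $\min(\epsilon,\rho)$. Then take $\gamma=\{\max(r_0,r_G)/\epsilon\}^{1/4}$. ∎

**Proof of Proposition 1, Claim 3.** The lower bound is Step 1 of the proof of Claim 1, where $\bar x_c=1$ for every cell and every $Q$.

For the upper bound, take $\gamma=(r_0/\epsilon)^{1/4}$, and put $\bar x_c=1$ if $p_c=0$. In the procedure of Section 4, replace $\rho$ by $1$, and replace $\pi_i$ by $\bar x_c$ for each unit in cell $c$. Use Lemma 3 as before. Jensen's inequality gives $\sum_cp_c/\bar x_c\le\Delta$, so Step 1 of the last proof remains valid.

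All units in cell $c$ now have the same weight $t_c=\zeta/(n'\bar x_c)$, which can be computed even if the cell is empty. Discard the cells with $t_c>\tau$. On the others use
$$S_c=s_c+u_ct_c/(\epsilon\tau),$$
and reject if $U>\sqrt\gamma\,\epsilon^2$. On the retained cells $m_c=\theta_c$ and $v_c=(u_c+\theta_c)t_c$. Thus $v_c/S_c\le\epsilon\tau+\tau|\theta_c|/S_c$, and since $S_c\ge1/K$,
$$B^2\le2\gamma^2\epsilon^4+2\gamma^2\epsilon^2\Lambda .$$
Under the null hypothesis, (11) and (13) give $U=O_P(\gamma\epsilon^2)$.

Under the alternative, note that $V=\sum_c\zeta p_ct_c=o_P(\epsilon\tau)$. The discarded cells therefore satisfy $\sum\zeta p_c\le V/\tau=o_P(\epsilon)$. Over all cells, $\sum_c\theta_c=\zeta-1=o_P(\epsilon)$, so $\sum_c(\theta_c)_+\ge\epsilon/2-o_P(\epsilon)$.

Let $d_1$ be the sum of $|\theta_c|$ over the retained cells. Since $(\theta_c)_+\le\zeta p_c$, with probability tending to one we have $d_1\ge\epsilon/3$ and
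$$\sum S_c\le4+\frac{V+\tau d_1}{\epsilon\tau}\le5+\frac{d_1}\epsilon .$$
Then $\Lambda\ge d_1^2/(5+d_1/\epsilon)\ge\epsilon^2/48$, and (13) gives $U=\Lambda(1+o_P(1))$. ∎

**Proof of Corollary 1.** If $\mathbb E[X^{-2}]<\infty$, then (1) and the bound $\Gamma(x)\le x^2\mathbb E[X^{-2}]$ give $r_G=O(r_0)$.

Otherwise, monotone convergence gives $\Gamma(x)/x^2\to\infty$ as $x\downarrow0$. In the stated range $\rho=1$ and $\ell$ is bounded. For each fixed $C$ we eventually have $\Gamma(r_0/C)>C^2r_0^2$, which by (1) means $r_G>Cr_0$. In both cases Proposition 1 applies. ∎

**Proof of Corollary 2.** The first assertion follows from (2) and $r_0\le r_*$.

For the second, put $x_*=k/(nr_*)$, which tends to zero. Let $G$ give mass $(\Delta-1)x_*$ to $x_*$, and place the remaining mass so that $\mathbb E[X]=1$. The second atom is at least $1$ and tends to $1$, so H3 holds. Moreover,
$$\rho\,\Gamma(x_*)\ge\rho\,G(x_*)=(\Delta-1)r_*^2 .$$
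By (1), $r_G\ge\min(1,\sqrt{\Delta-1})\,r_*$, and Claim 1 applies. Together with (2) this gives $r_G\asymp r_*$, so the hypothesis of Proposition 2 also holds. ∎

**Proof of Corollary 3.** Divide the square into $k\times k$ equal cells, with $k=\lceil r^{-1/\beta}\rceil$. Then $k\to\infty$, $n/k\to\infty$ and $r_*\asymp r$. If $\beta<1/3$, then $\ell$ is bounded.

Averaging the density over cells changes it by $O(k^{-\beta})=O(r)$ in $L^1$, and changes $\operatorname{dep}(Q)$ by at most three times as much. Grouping also preserves independence. The upper bound thus follows from Corollary 2.

For the lower bound, spread the tables constructed for Claim 1 uniformly within cells, which adds no information. Outside a prior event of vanishing probability, these tables are within $o(r)$ of the uniform table in $L^1$. The corresponding densities satisfy
$$\int|p(w+v)-p(w)|\,dw\le o(r)\min(1,k|v|)\le o(1)\,|v|^\beta ,$$
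so they belong to the class.

The last assertion follows in the same way from Corollary 1, with $k=\lceil n^{1/(2\beta+1)}\rceil$. ∎
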